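# How Many New Variables Does It Take to Erase a Cause in a Bayesian Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned Bayesian network may imply that $a$ causes $b$, yet lose every directed path from $a$ to $b$ once further variables are measured. The classical answers to whether this can happen assume either no omitted variables or arbitrarily many. We determine the least number $r(a,b)$ of new variables that can erase the relation, assuming that both the old and the extended distribution have a perfect map (P-map). We give an exact formula for $r(a,b)$ in terms of nested parent sets. If old nodes have at most $d\ge2$ parents, then either $d-1$ new variables suffice or no number does, and every value from $1$ to $d-1$ occurs. Thus the causal conclusions of the PC and FCI algorithms are the two ends of a strict hierarchy. The conclusions that survive one new variable can be found in polynomial time. Computing $r(a,b)$ is NP-hard, even within a factor of $1.36$. It can be done in time $2^{\deg(a)}N^{O(1)}$ on $N$ variables, and the exponential time hypothesis excludes time $2^{o(N)}$.

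## 1 INTRODUCTION

A Bayesian network describes a joint distribution through a directed acyclic graph (DAG). Under its causal reading, $a$ is a cause of $b$ when a directed path leads from $a$ to $b$. Conditional independence (CI) relations determine the DAG only up to Markov equivalence, so a causal conclusion is justified when every compatible graph supports it.

Which graphs are compatible depends on what may have been left out. The PC algorithm (Spirtes et al., 2000) assumes that no confounder is missing. Its orientation rules are complete (Meek, 1995a), and Fang et al. (2022) characterize the causal relations that hold throughout its output. The FCI algorithm allows any number of hidden variables, and its rules are complete for edge marks in that setting (Zhang, 2008).

Extendable structure learning (Kalantari et al., 2025) lies between these cases: a network is learned over $\mathcal X$, and then one more variable arrives. Kalantari et al. show that this creates no edge between old variables. They argue in their Lemma 5 that learned orientations carry over, and they use both statements to prune the search for the extended graph. We ask how far such carry-over can be strengthened. Any edge can be subdivided by the new variable, so the feature that can persist is a directed path.

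Consider the network with edges
$$a\to u_1\to b,\qquad a\to u_2\to b,\qquad a\to b. \tag{1}$$
The DAG with edges $Y_1\to a,u_1,b$ and $Y_2\to u_2,b$ and $a\to u_2$ has the same CI relations among the old variables. Hence FCI cannot conclude that $a$ causes $b$. We will see, however, that $a$ causes $b$ in every extension by one variable.

We characterize the causal relations that $h$ new variables can erase from a P-map, for every $h$ (Theorem 1). This gives an exact formula for a single relation (Theorem 2) and a complete rule for one new variable (Corollary 1). We then give an algorithm (Theorem 3), the sharp bound $d-1$ (Theorem 4), and a hardness result showing that the algorithm's exponential cost is unavoidable under the exponential time hypothesis (Theorem 5). None of the proofs relies on the lemmas of Kalantari et al.

The closest earlier work is that of Zhang & Spirtes (2005). They determine when a directed edge of an ancestral graph can be made bidirected, and nested parent sets already appear in their condition. They do not count hidden variables. Moving noise terms into hidden parents, as our construction does, is a known device (Henson et al., 2014; Evans, 2016; 2023). Pearl & Wermuth (1994) studied when a purely bidirected graph is equivalent to a DAG.

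Two related problems are known to be hard: minimizing the number of hidden variables that explain given marginal independencies (Textor et al., 2015), and complete orientation under background knowledge with hidden variables (arXiv:2612.24476). In our problem the old model needs no hidden variable, and only one relation is in question. Sensitivity analysis (VanderWeele & Ding, 2017) asks how strong confounding must be to explain an effect away, whereas we ask how many confounders are needed.

## 2 BACKGROUND

Let $\mathcal G$ be a DAG over a set $\mathcal X$ of $N$ variables. The *family* of a node is $\mathrm{Fa}(x)=\mathrm{Pa}(x)\cup\{x\}$. Every node counts as its own ancestor. An *immorality* is a triple $x\to z\leftarrow y$ with $x,y$ non-adjacent.

A set $Z$ d-separates $A$ from $A'$ exactly when it separates them in the moral graph of the ancestors of $A\cup A'\cup Z$ (Koller & Friedman, 2009). A DAG is a *P-map* of a distribution if its d-separations are exactly the CI relations. Every DAG is a P-map of some distribution (Meek, 1995b).

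Let $[\mathcal G]$ be the class of DAGs with the same d-separations as $\mathcal G$. The edges whose direction varies in $[\mathcal G]$ form an undirected graph on $\mathcal X$, whose connected components are the *chain components*.

**Lemma 1** *(Known facts)*

- *(a) (Verma & Pearl, 1990) The class $[\mathcal G]$ consists of the DAGs with the skeleton and immoralities of $\mathcal G$.*
- *(b) (Andersson et al., 1997) Each chain component $\tau$ induces a chordal graph. Its nodes all have the same set $\mathrm{pa}(\tau)$ of parents outside $\tau$. The members of $[\mathcal G]$ are obtained by orienting the components independently, with no cycle or immorality inside a component.*
- *(c) (Chickering, 1995) Call $u\to v$ covered if $\mathrm{Pa}(v)=\mathrm{Fa}(u)$. Any two members of $[\mathcal G]$ are joined, within $[\mathcal G]$, by a sequence of covered edge reversals that involves only edges on which they differ.*
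- *(d) (Meek, 1995a) In polynomial time one can find a member of $[\mathcal G]$ with prescribed directions on given edges, or report that none exists.*

A chordal graph on $n$ nodes has at most $n$ maximal cliques, which can be listed in polynomial time. It can be oriented without cycles or immoralities so that any given clique comes first, in any given order (Tarjan & Yannakakis, 1984). The *width* of a finite partial order is the size of its largest antichain. It equals the least number of chains partitioning the order (Dilworth, 1950), and is computable by bipartite matching.

**Definition 1 (Extension)** *An $h$-extension of $\mathcal G$ is a DAG $\bar{\mathcal G}$ over $\mathcal X\cup\mathcal Y$, with $|\mathcal Y|\le h$, whose d-separations among subsets of $\mathcal X$ are exactly those of $\mathcal G$.*

These are the graphs that can be the P-map after at most $h$ variables are added, given that $\mathcal G$ was the P-map before. Nothing is assumed about the state spaces of the new variables. In general they cannot be merged into one variable, because merging destroys d-separations.

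We may assume that new variables have no parents. To see this, join each node to every old node that it reaches by a directed path with all interior nodes in $\mathcal Y$, and delete all edges into $\mathcal Y$. This keeps the latent projection onto $\mathcal X$, and hence the d-separations and ancestor relations on $\mathcal X$ (Evans, 2016). We make this assumption throughout, and write $u\leftrightarrow v$ when $u$ and $v$ share a new parent.

**Lemma 2** *(Based on Zhang & Spirtes, 2005) For every extension $\bar{\mathcal G}$, some $\mathcal G'\in[\mathcal G]$ contains all edges of $\bar{\mathcal G}$ between old nodes.*

*Proof.* The maximal ancestral graph (MAG) of $\bar{\mathcal G}$ over $\mathcal X$ contains these edges and is Markov equivalent to $\mathcal G$ (Richardson & Spirtes, 2002). Proposition 2 of Zhang & Spirtes (2005) states that every MAG without undirected edges has an equivalent MAG that keeps all its directed edges, and whose bidirected edges occur in every equivalent MAG. Since $\mathcal G$ is itself a MAG with no bidirected edge, that graph is a DAG. $\square$

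Let $S\subseteq\mathcal X$ contain all old parents in $\bar{\mathcal G}$ of its members, and let $x\in S$ have no child in $S$. Let $D_S(x)$ consist of $x$ and the nodes joined to $x$ by a $\leftrightarrow$-path inside $S$. Let $M_S(x)$ consist of $D_S(x)$ and its old parents in $\bar{\mathcal G}$.

**Lemma 3** *(Richardson, 2003) In $\bar{\mathcal G}$, the set $M_S(x)\setminus\{x\}$ d-separates $x$ from $S\setminus M_S(x)$. A node $u\in S\setminus\{x\}$ is d-connected to $x$ given $S\setminus\{u,x\}$ if and only if $u\in M_S(x)$.*

*Proof.* Take the moral graph on $S$ and its new parents. The old nodes joined to $x$ by a path with no old interior node are exactly those of $M_S(x)$. Both statements follow. $\square$

## 3 CAUSAL RELATIONS UNDER EXTENSION

**Problem 1** *Given $\mathcal G$ and distinct $a,b\in\mathcal X$, find the least $h$ for which $a$ is not an ancestor of $b$ in some $h$-extension. Denote it by $r(a,b)$, with $r(a,b)=\infty$ if there is no such $h$.*

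There are three cases.

1. **The relation is not established.** If $r(a,b)=0$, it already fails in some member of $[\mathcal G]$.
2. **The relation is provisional.** If $0<r(a,b)<\infty$, it is guaranteed exactly when fewer than $r(a,b)$ variables are missing.
3. **The relation is permanent.** If $r(a,b)=\infty$, no extension removes it.

The opposite question has no such hierarchy. By Lemma 2, if $a$ is an ancestor of $b$ in some extension, then it is one in some member of $[\mathcal G]$ (see also Ali et al., 2005). So $[\mathcal G]$ and the numbers $r(a,b)$ determine every pairwise ancestral constraint that can soundly prune the search for an $h$-extension.

Fix $\mathcal G'\in[\mathcal G]$. Unless stated otherwise, parents and families now refer to $\mathcal G'$. Define a partial order by
$$u\preceq v\iff \mathrm{Fa}(u)\subseteq\mathrm{Fa}(v).$$
If $u\prec v$, then $u\to v$ and $\mathrm{Fa}(u)\subseteq\mathrm{Pa}(v)$.

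**Definition 2 (Nested forest)** *A nested forest $T$ of $\mathcal G'$ is a partial order $\trianglelefteq$ on $\mathcal X$ such that $u\trianglelefteq v$ implies $u\preceq v$, and the nodes above any given node form a chain. A node is isolated if it is comparable with no other node. A leaf is a minimal node that is not isolated. The DAG $\mathcal G'-T$ is obtained by deleting every edge $u\to v$ with $u\lhd v$.*

Every non-isolated node has a leaf at or below it. Incomparable nodes have no such leaf in common.

**Lemma 4** *For every $h$-extension $\bar{\mathcal G}$ there are $\mathcal G'\in[\mathcal G]$ and a nested forest $T$ of $\mathcal G'$ with at most $h$ leaves such that, for each edge $u\to v$ of $\mathcal G'-T$, the node $u$ is an ancestor of $v$ in $\bar{\mathcal G}$.*

*Proof.* Take $\mathcal G'$ from Lemma 2, with a topological order $<$. Lemma 3 applies to $x$ and $S_x=\{u:u\le x\}$. Write $D(x)=D_{S_x}(x)$. In $\mathcal G'$, a node $u<x$ is d-connected to $x$ given the rest of $S_x$ exactly when it is a parent of $x$. Therefore
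$$\mathrm{Fa}(x)=M_{S_x}(x). \tag{2}$$

Define $u\trianglelefteq x$ to mean $u\in D(x)$. In that case $u\le x$ and $D(u)\subseteq D(x)$. So $\trianglelefteq$ is a partial order, and (2) gives $u\preceq x$. If $u$ lies in both $D(x)$ and $D(x')$, with $x\le x'$, then concatenating the two paths gives $x\in D(x')$. Thus $\trianglelefteq$ is a nested forest.

Every non-isolated node has a new parent, and two nodes with a common new parent are comparable. Distinct leaves therefore have distinct new parents, so there are at most $h$ leaves.

Now let $u\to v$ be an edge of $\mathcal G'$ such that $u$ is not an ancestor of $v$ in $\bar{\mathcal G}$. Let $S$ be the set of old ancestors of $\{u,v\}$ in $\bar{\mathcal G}$. Then $S\subseteq S_v$, and in $\bar{\mathcal G}$ neither $u$ nor $v$ has a child in $S$. No set of old nodes d-separates $u$ and $v$, so Lemma 3 gives $u\in M_S(v)$. As $u$ has no child in $S$, we get $u\in D_S(v)\subseteq D(v)$. Hence the edge is deleted in $\mathcal G'-T$. $\square$

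**Lemma 5** *Let $T$ be a nested forest of $\mathcal G'\in[\mathcal G]$ with $h$ leaves. Form $\bar{\mathcal G}$ from $\mathcal G'-T$ by adding, for each leaf $\lambda$, a node $Y_\lambda$ with children $\{x:\lambda\trianglelefteq x\}$. Then $\bar{\mathcal G}$ is an $h$-extension. Moreover, every distribution of discrete or real variables that factorizes over $\mathcal G$ is the marginal of one that factorizes over $\bar{\mathcal G}$.*

*Proof.* Such a distribution $P$ also factorizes over $\mathcal G'$. It is therefore generated by equations $x=f_x(\mathrm{Pa}(x),\varepsilon_x)$ with independent noise terms. Assign to each non-isolated node $u$ a leaf $\lambda(u)\trianglelefteq u$, and set $Y_\lambda=(\varepsilon_u:\lambda(u)=\lambda)$. These vectors are independent.

Isolated nodes keep their equations. For any other node $x$, evaluate the equations of $U=\{u:u\trianglelefteq x\}$ in topological order. Each noise term needed is a coordinate of a new parent of $x$. Since $u\preceq x$ for all $u\in U$, every other input lies in $\mathrm{Pa}(x)\setminus U$, which is the set of old parents of $x$ in $\bar{\mathcal G}$. So $x$ is a function of its parents in $\bar{\mathcal G}$, which proves the second statement. Choosing $P$ with P-map $\mathcal G$ shows that every d-separation of $\bar{\mathcal G}$ among old nodes holds in $\mathcal G$.

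For the converse, define $S_x$ from a topological order of $\mathcal G'$ as before. Two distinct nodes share a new parent exactly when they are comparable in $T$. If $u\trianglelefteq x$ and $u'\le x$ is comparable with $u$, then $u'\trianglelefteq x$. Hence $D_{S_x}(x)=\{u:u\trianglelefteq x\}$, and so $M_{S_x}(x)=\mathrm{Fa}(x)$. By Lemma 3, the marginal of a distribution with P-map $\bar{\mathcal G}$ factorizes over $\mathcal G'$. So every d-separation of $\mathcal G$ holds in $\bar{\mathcal G}$. $\square$

**Theorem 1** *Let $\mathcal P$ be a set of ordered pairs of distinct old nodes. The following are equivalent.*

1. *Some $h$-extension has no directed path from $a$ to $b$ for any $(a,b)\in\mathcal P$.*
2. *Some $\mathcal G'\in[\mathcal G]$ has a nested forest $T$ with at most $h$ leaves such that $\mathcal G'-T$ has no such path.*

*Proof.* Lemma 4 shows that 1 implies 2. Lemma 5 gives the converse. $\square$

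By Lemma 5, the erasing extension can be chosen to reproduce the entire old distribution, and not only its CI relations.

### 3.1 ERASING A SINGLE RELATION

For a single pair, the best forest can be described by the widths of a few partial orders.

**Definition 3 (Barrier)** *Let $\mathcal G'\in[\mathcal G]$ and $B=\{v_1,\dots,v_k\}$, where $k\ge1$ and $a=v_0\prec v_1\prec\dots\prec v_k$. Let $R$ be the set of nodes, including $a$, that are reachable from $a$ by directed paths avoiding $B$. We call $(\mathcal G',B)$ a barrier if*

- *(B1) $b\notin R$, and*
- *(B2) $u\prec v_i$ whenever $u\in R\cap\mathrm{Pa}(v_i)$.*

*Its levels and its cost are*
$$L_i=\{v_{i-1}\}\cup\big((R\cap\mathrm{Pa}(v_i))\setminus\mathrm{Fa}(v_{i-1})\big),\qquad \mathrm{cost}=1+\sum_{i=1}^k(w_i-1),$$
*where $w_i$ is the width of $L_i$ under $\preceq$.*

The levels are disjoint, because $L_i\subseteq\mathrm{Pa}(v_i)\setminus\mathrm{Pa}(v_{i-1})$. The node $v_{i-1}$ is minimal in $L_i$, and every member of $L_i$ is $\prec v_i$. Since $R\cap\mathrm{Fa}(a)=\{a\}$, we also have
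$$R\cap\mathrm{Pa}(v_i)\subseteq L_1\cup\dots\cup L_i. \tag{3}$$

**Theorem 2** *If $r(a,b)\ne0$, then $r(a,b)$ is the minimum cost of a barrier. It is infinite if there is no barrier.*

*Proof.* Given a barrier, partition each $L_i$ into $w_i$ chains. Link each node to its successor in its chain, and link the last node of each chain to $v_i$. This defines a nested forest $T$ with one nontrivial tree, rooted at $v_k$. Its leaves are the first nodes of the chains, other than $v_1,\dots,v_{k-1}$, so their number is the cost. Every edge leaving $R$ ends in $B$, and by (3) it is deleted in $\mathcal G'-T$. By (B1) and Theorem 1, $r(a,b)$ is at most the cost.

Conversely, suppose $r(a,b)$ is finite, and take $\mathcal G'$ and $T$ from Theorem 1 with at most $r(a,b)$ leaves. Let $R$ be the set reachable from $a$ in $\mathcal G'-T$. Let $B$ be the set of nodes outside $R$ with a parent in $R$. Since $r(a,b)\neq0$, the node $a$ is an ancestor of $b$ in $\mathcal G'$, so $B\neq\emptyset$.

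If $u\in R$ is a parent of $v\in B$, then the edge was deleted, so $u\lhd v$. The predecessor of $u$ on a path from $a$ inside $R$ lies in $\mathrm{Fa}(u)\subseteq\mathrm{Pa}(v)$. Following the path backwards gives $a\lhd v$. Thus $B$ is a chain above $a$, and $(\mathcal G',B)$ is a barrier with reachable set $R$.

Let $\ell(x)$ count the leaves at or below $x$, so that $\ell(a)\ge1$. Take a $\preceq$-antichain of size $w_i$ in $L_i$. It is also an antichain of $T$. In $T$, none of its members is strictly below $v_{i-1}$, and at most one is at or above $v_{i-1}$. The remaining members and $v_{i-1}$ are pairwise incomparable, and all lie below $v_i$. Hence $\ell(v_i)\ge\ell(v_{i-1})+w_i-1$. Summing over $i$ gives $\mathrm{cost}\le\ell(v_k)\le r(a,b)$. $\square$

For one new variable, the formula becomes the following rule.

**Corollary 1** *We have $r(a,b)\le1$ if and only if, in some $\mathcal G'\in[\mathcal G]$, the node $a$ and those of its children that are ancestors of $b$ form a chain under $\preceq$.*

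*Proof.* Such a chain is a nested forest with at most one leaf, and it deletes the first edge of every directed path from $a$ to $b$.

For the converse, the case $r(a,b)=0$ is immediate. Otherwise take a barrier of cost $1$. Each level is a chain, so $L_1\cup\dots\cup L_k\cup\{v_k\}$ is a chain. Let $c\notin B$ be a child of $a$ and an ancestor of $b$. Then $c\in R$, and a directed path from $c$ to $b$ first leaves $R$ at some $v_i$. Applying (B2) backwards along the path gives $c\in\mathrm{Pa}(v_i)$. By (3), $c$ lies in the chain. $\square$

### 3.2 ALGORITHMIC APPROACH

The class $[\mathcal G]$ can have $N!$ members. We show that it is enough to search over $B$ alone. Write $B^+=B\cup\{a\}$.

**Lemma 6** *Among the barriers of minimum cost, take one with $|B|$ largest. Then:*

- *(i) No level $L_i$ has a greatest element other than $v_{i-1}$.*
- *(ii) The node $a$ has no parent in its chain component. If $v_i$ has a parent in its component, then $v_{i-1}$ lies in that component and $\mathrm{Pa}(v_i)=\mathrm{Fa}(v_{i-1})$.*
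- *(iii) If $\tau$ is the component of $v_k$, then $\mathrm{Fa}(v_k)\cap\tau$ is a maximal clique of $\tau$.*

*Proof.* In each case, a violation lets us enlarge $B$ without raising the cost.

(i) Add such a greatest element $y$ to $B$. The set $R$ shrinks. By (3), every member of $R\cap\mathrm{Pa}(v_i)$ is $\preceq y$, so (B2) holds at $y$. The level $L_i$ is replaced by a subset of itself and the singleton $\{y\}$. No other level grows.

(ii) Let $\tau$ be the component of $a$, and let $A$ be the set of ancestors of $a$ in $\tau$. Suppose the clique $\mathrm{Fa}(a)\cap\tau$ is $\{a,q_1,\dots,q_s\}$ with $s\ge1$. Reorient the chordal graph on $A$, without cycles or immoralities, so that $a,q_1,\dots,q_s$ come first. Since $A$ is closed under parents within $\tau$, the result lies in $[\mathcal G]$. Add $q_1,\dots,q_s$ to $B$.

We have $A\cap(R\cup B)=\{a\}$ for the original sets, and the only new children of $a$ are the $q_j$. So $R$ is unchanged. Families outside $A$ are unchanged, and $q_s$ now has the former family of $a$. We obtain a barrier with $s$ new singleton levels, in which $q_s$ replaces $a$ in the former first level. Its cost is the same.

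Now let $y$ be the last parent of $v_i$ in the component of $v_i$. The parents of $v_i$ in this component form a clique, so $\mathrm{Pa}(v_i)\subseteq\mathrm{Fa}(y)$. In particular $y$ is $a$ or a child of $a$, so $y\in R\cup B$ and $y\prec v_i$. Thus $\mathrm{Fa}(y)=\mathrm{Pa}(v_i)$. If $y\ne v_{i-1}$, then $y$ is the greatest element of $L_i$, contrary to (i).

(iii) Put $Q=\mathrm{Fa}(v_k)\cap\tau$. By (ii), $Q$ is closed under parents within $\tau$. If $Q$ is not maximal, let $y$ be the topologically first node of $\tau\setminus Q$ adjacent to all of $Q$. Then $Q\subseteq\mathrm{Pa}(y)$. Any further parent of $y$ in $\tau$ would be an earlier node adjacent to all of $Q$. Hence $\mathrm{Pa}(y)=\mathrm{Fa}(v_k)$. Appending $y$ to $B$ gives a barrier whose only new level is $\{v_k\}$. $\square$

---

**Algorithm 1:** The Barrier Evaluation Algorithm

**Input:** $\mathcal G$, $a$, $b$, a nonempty set $B$ of neighbors of $a$, and a fixed ordering of $\mathcal X$ that starts with $a$

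**Output:** The cost of a barrier, or $\infty$

1. Inside each chain component, prescribe the direction of every edge that meets $B^+$. Direct it away from $B^+$ if one endpoint is in $B^+$, and by the fixed ordering if both are.
2. Find $\mathcal G_1\in[\mathcal G]$ with these directions. If none exists, return $\infty$.
3. Compute $R$ in $\mathcal G_1$. If $b\in R$, or $B^+$ is not a $\preceq$-chain starting at $a$, return $\infty$.
4. For all $v\in B$ and $u\in R\cap\mathrm{Pa}(v)$, also prescribe $u\to x$ for every neighbor $x\notin\mathrm{Fa}(v)$ of $u$.
5. Find $\mathcal G_2\in[\mathcal G]$ with all prescribed directions. If none exists, return $\infty$.
6. Return the cost of $(\mathcal G_2,B)$.

---

**Lemma 7** *Algorithm 1 runs in polynomial time, and every finite output is the cost of a barrier. If a barrier $(\mathcal G',B)$ satisfies Lemma 6(ii), the output on $B$ is its cost.*

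*Proof.* The running time follows from Lemma 1(d). Step 1 fixes the families of all nodes of $B^+$. It also fixes $R$. Indeed, a shortest directed path from $a$ to a node, avoiding $B$, has no chord. By Lemma 1(a), it is directed in every member of $[\mathcal G]$ containing its first edge. Step 4 enforces (B2), so $(\mathcal G_2,B)$ is a barrier.

Let $(\mathcal G',B)$ satisfy Lemma 6(ii). For each component $\tau$, the set $B^+\cap\tau$ is a clique that comes first in $\tau$ and is consecutive in the chain. Reorder each such block by the fixed ordering. The graph stays in $[\mathcal G]$. This preserves the families of $a$ and of all nodes outside $B^+$. It also preserves the parent set at the first position of each block and the family at the last position. So we still have a barrier. The levels inside blocks remain singletons, and every other level keeps its collection of families, so the cost is unchanged. Now $\mathcal G'$ obeys all the prescriptions, and the algorithm reaches step 6.

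The barriers $(\mathcal G',B)$ and $(\mathcal G_2,B)$ have the same levels as sets. It remains to compare their widths. The two graphs agree on edges that meet $B^+$. They also agree on an edge between $u\in L_i\setminus B^+$ and $x\notin L_i\cup B^+$:

- If $x\notin\mathrm{Fa}(v_i)$, then $u\to x$ by (B2).
- If $x\notin R$, then $x\to u$ by the definition of $R$.
- Otherwise (3) gives $x\in L_j$ with $j<i$. Then $u\notin\mathrm{Fa}(v_j)\supseteq\mathrm{Fa}(x)$, so $x\to u$.

Consequently, each reversal in the sequence of Lemma 1(c) has either both endpoints in $L_i$ or neither. Only the first kind affects families in $L_i$.

Let $u\to u'$ be a covered edge inside $L_i$. Any node incomparable with $u$ is incomparable with $u'$, because $z\prec u'$ implies $z\preceq u$, and $u'\preceq z$ implies $u\prec z$. So before the reversal, $L_i$ has the width of $L_i\setminus\{u\}$. By symmetry, afterwards it has the width of $L_i\setminus\{u'\}$. These widths are equal, since the reversal gives $u$ the former family of $u'$. $\square$

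**Theorem 3** *The number $r(a,b)$ can be computed in time $2^{\deg(a)}N^{O(1)}$. Whether $r(a,b)\le1$ can be decided in polynomial time.*

*Proof.* Let $\tau_a$ be the component of $a$, and let $W$ be the set of neighbors of $a$ in $\tau_a$. By Corollary 1 of Fang et al. (2022), $r(a,b)\ne0$ exactly when $a$ and $b$ are d-connected given $\mathrm{pa}(\tau_a)\cup W$, or are d-connected given $\mathrm{pa}(\tau_a)\cup Q$ for every maximal clique $Q$ of $W$. (Take $Q=\emptyset$ if $W=\emptyset$.) This is a polynomial-time test.

If $r(a,b)\neq0$, run Algorithm 1 on every nonempty set of neighbors of $a$. By Theorem 2 and Lemmas 6 and 7, the least output is $r(a,b)$.

If $r(a,b)=1$, the levels of the barrier in Lemma 6 are chains, so by (i) they are singletons. By (3), $B$ then consists of all children of $a$ in $\mathrm{Fa}(v_k)$. By (ii) and (iii),
$$B=\big(\mathrm{Adj}(a)\setminus\mathrm{pa}(\tau_a)\big)\cap\big(\mathrm{pa}(\tau)\cup Q\big)$$
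for a maximal clique $Q$ of some component $\tau$, where $\mathrm{Adj}(a)$ is the set of neighbors of $a$. There are at most $N$ such sets to evaluate. $\square$

## 4 EXTREMAL RESULTS

We first determine how large a finite value of $r(a,b)$ can be.

**Theorem 4** *If every node of $\mathcal G$ has at most $d\ge2$ parents, then $r(a,b)\le d-1$ or $r(a,b)=\infty$. For every $h\ge1$, some DAG with $h+2$ nodes and maximum degree $h+1$ has $r(a,b)=h$.*

*Proof.* A covered reversal exchanges two in-degrees, so the bound $d$ holds throughout $[\mathcal G]$. Suppose a barrier has cost at least $d$. Its levels are disjoint subsets of $\mathrm{Pa}(v_k)$, so its cost is at most $d-(k-1)$. Hence $k=1$, and $L_1=\mathrm{Pa}(v_1)$ is an antichain of size $d$ inside $R$. It follows that $\mathrm{Pa}(a)\subseteq\mathrm{Pa}(v_1)\setminus R=\emptyset$.

Let $u$ be the topologically first node of $L_1\setminus\{a\}$. It has a parent in $R$. By (B2) this parent lies in $L_1$, so it is $a$. Then $a\prec u$, a contradiction. Theorem 2 now gives the upper bound.

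For $h=1$, take $a\to b\leftarrow c$. This DAG is alone in its class, and $B=\{b\}$ is a barrier of cost $1$.

For $h\ge2$, take the edges $a\to b$ and $a\to u_j\to b$ for $j=1,\dots,h$. Here $B=\{b\}$ is a barrier of cost $h$. In every equivalent DAG, all $u_j$ point to $b$ and at most one points to $a$. By acyclicity, $a\to b$ as well. Let $T$ be a nested forest that cuts all directed paths from $a$ to $b$. Then $a\lhd b$, and there are two cases.

- If $a$ has no parent, each $j$ satisfies $a\lhd u_j$ or $u_j\lhd b$. So $u_1,\dots,u_h$ are non-isolated and pairwise incomparable.
- If, say, $u_1\to a$, then $a\not\preceq u_j$ for $j\ge2$, which forces $u_j\lhd b$. So $a,u_2,\dots,u_h$ are non-isolated and pairwise incomparable.

In both cases $T$ has at least $h$ leaves, and Theorem 1 applies. $\square$

Example (1) is the case $h=2$. On $N\ge3$ variables, the largest finite value of $r(a,b)$ is exactly $N-2$.

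Next we show that Theorem 3 cannot be substantially improved. An $\alpha$-approximation of a number $r$ means a number in $[r,\alpha r]$.

**Theorem 5** *Given $\mathcal G$, $a$, $b$ and $h$, deciding whether $r(a,b)\le h$ is NP-complete. Under the exponential time hypothesis, it cannot be done in time $2^{o(N)}$. Approximating a finite $r(a,b)$ within $1.36$ is NP-hard. Under the unique games conjecture, the same holds for every constant factor below $2$.*

*Proof.* Theorem 1 gives membership in NP. We reduce from vertex cover. Let $\Gamma$ be a graph with $n$ vertices, none isolated, with edges $e_1,\dots,e_m$ and vertex cover number $\mathrm{vc}$. Fix an integer $K\ge1$.

Besides $a$ and $b$, the DAG $\mathcal G$ has two kinds of nodes. Each edge $e_j=\{p,q\}$ contributes a *layer* of two *partners* $s_{j,p},s_{j,q}$. Each vertex $p$ contributes a set $U_p$ of $\deg(p)+K$ *weight nodes*. The edges run

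- from $a$ to every layer node;
- from every layer node to every node of a later layer;
- from $s_{j,p}$ to every node of $U_p$;
- to $b$ from every other node.

We claim that
$$2m+K\,\mathrm{vc}\;\le\; r(a,b)\;\le\;2m+K\,\mathrm{vc}+2. \tag{4}$$

*Orientations.* Partners are non-adjacent, and $a$ is adjacent to no weight node. So every edge into $b$ or between layers belongs to an immorality, and keeps its direction throughout $[\mathcal G]$. In particular $r(a,b)\ne0$. In any $\mathcal G'\in[\mathcal G]$, the node $a$ points to at least one node of the first layer, and hence to all later layers. Thus $a$ has at most one parent. A layer node that is a child of $a$ points to all its weight neighbors, since otherwise a new immorality would arise.

*Upper bound.* Let $C$ be a minimum vertex cover. In $\mathcal G$, take $B=\{s_{j,p}:p\notin C\}\cup\{b\}$. This set has at most one node in each layer, so $B^+$ is a chain. Every parent of a member of $B$ is below it in $\preceq$, so we have a barrier. The order on $a$ and the layer nodes has width $2$. The weight nodes in $R$ are those of the sets $U_p$ with $p\in C$. The cost is therefore at most
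$$1+|B|+\sum_{p\in C}|U_p|=2+\sum_{p\notin C}\deg(p)+\sum_{p\in C}(\deg(p)+K)=2m+K|C|+2.$$

*Lower bound.* Take any barrier $(\mathcal G',B)$. The node $b$ is a sink and a child of $a$, so $b=v_k$. The other members of $B$ are layer nodes.

A layer node $s\notin R$ is either in $B$ or a parent of $a$. In both cases its partner $s'$ lies in $R$:

- If $s\in B$, then $a\prec s$. As $s'$ is not adjacent to $s$, it is neither in $B$ nor a parent of $a$.
- If $s\to a$, then $s'$ is a child of $a$ with $a\not\preceq s'$, so $s'\notin B$.

Hence $C=\{p:\text{some }s_{j,p}\in R\}$ is a vertex cover. Moreover $U_p\subseteq R$ for $p\in C$. Since $a$ has at most one parent,
$$k-1\ge\sum_{p\notin C}\deg(p)-1.$$

For $i\ge2$, the level $L_i$ contains $v_{i-1}$ and its partner, which are incomparable children of $a$. The weight nodes in $R$ all lie in $L_k$. They are incomparable with each other and with $a$. A weight node $u$ is also incomparable with every layer node $s$ that is a child of $a$, because $u\notin\mathrm{Fa}(s)$ and $a\in\mathrm{Fa}(s)\setminus\mathrm{Fa}(u)$. The cost is therefore at least
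$$1+(k-1)+\sum_{p\in C}|U_p|\ge2m+K|C|.$$
This proves (4).

With $K=3$, we have $\mathrm{vc}\le t$ if and only if $r(a,b)\le2m+3t+2$. Here $N=4m+3n+2$. Vertex cover is NP-hard, and under the exponential time hypothesis it has no $2^{o(n+m)}$ algorithm (Impagliazzo et al., 2001). The first two statements follow.

With $K=n(2m+2)$, dividing an $\alpha$-approximation of $r(a,b)$ by $K$ gives an $\alpha(1+1/n)$-approximation of $\mathrm{vc}$. Approximating $\mathrm{vc}$ is NP-hard for every constant factor below $10\sqrt5-21>1.36$ (Dinur & Safra, 2005). Under the unique games conjecture, it is NP-hard for every constant factor below $2$ (Khot & Regev, 2008). $\square$

## 5 CONCLUSION

When the old and the extended distribution both have P-maps, the causal relations guaranteed to survive $h$ new variables are exactly those with $r(a,b)>h$. For the one-variable setting of Kalantari et al. (2025), this gives the complete list of pairwise ancestral constraints in polynomial time. The list can contain relations that no method allowing arbitrarily many hidden variables may assert. For in-degree at most $d$, with $d\ge2$, the hierarchy ends at exactly $d-1$ new variables, and locating a relation in it is NP-hard when $d$ is unbounded.

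The results assume exact CI information and no selection bias. They do not cover old distributions without a P-map, which Kalantari et al. also allow. We leave open whether $r(a,b)$ has a polynomial-time constant-factor approximation.
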